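# COMPLEXITY OF LOCAL MINIMIZERS AND STATIONARY POINTS IN NOISE-CONSTRAINED $\ell_p$ MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of solving $\min\{\|x\|_p^p:\|Ax-b\|\le\sigma\}$ locally, for a fixed rational $p\in(0,1)$. When $\sigma=0$, Gaussian elimination produces a local minimizer. We prove that when $\sigma>0$ it is strongly NP-hard to find a vector within relative Euclidean distance $\theta$ of any local minimizer, for every fixed $\theta<1$. This is sharp, since the zero vector attains $\theta=1$. We also prove that computing an $\epsilon$-KKT point is CLS-complete when the data and $\epsilon$ are written in binary. Both problems remain hard for the penalty formulation, provided that the solution sought has objective value at most one above that of a given starting point. This formulation is an instance of the nonsmooth composite model of Wang and Chen, with a single convex quadratic as its inner function. The proofs embed an arbitrary quartically regularized cubic polynomial, up to a small error, in the boundary of an ellipsoid.

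**Key words.** non-Lipschitz regularization, nonsmooth composite function, local minimizer, NP-hardness, continuous local search

**MSC codes.** 90C26, 90C60, 68Q17

## 1. Introduction

The subject of this paper is the problem

$$\min_{x\in\mathbb R^n}\ \Phi(x):=\|x\|_p^p\quad\text{s.t.}\quad c(x):=\|Ax-b\|^2-\sigma^2\le0, \tag{1.1}$$

where $A,b,\sigma$ are rational, $\|\cdot\|$ is the Euclidean norm, and $p\in(0,1)$ is a fixed rational number. It is a standard model for sparse recovery from noisy data [16]. Chen, Lu and Pong [9] approach it through the exact penalty function

$$\Theta(x):=\lambda\,(c(x))_++\|x\|_p^p. \tag{1.2}$$

Wang and Chen [22, Remark 2.2] use such a function to illustrate their general model

$$\min_{x\in\mathcal F}\ f(x)+h(c(x))+\|Vx\|_p^p, \tag{1.3}$$

in which $f$ and $c$ are smooth and $h$ is convex and Lipschitz continuous. They ask whether combining a nonsmooth composite term with a non-Lipschitz term changes the worst-case complexity. Under their assumptions, $\mathcal O(\epsilon^{-2})$ inexact gradients still suffice to make a first-order measure small. This leaves two questions open, already for (1.1) and (1.2). Can one efficiently get near a true local minimizer? Can approximate stationarity be reached in time polynomial in the input length and $\log(1/\epsilon)$?

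Earlier work suggests that $\ell_p$ problems are hard globally and easy locally. Ge, Jiang and Ye [18] prove that global minimization is strongly NP-hard for $\sigma=0$, whereas every basic solution of $Ax=b$ is a local minimizer. For $\|Ax-b\|^2+\lambda\|x\|_p^p$, global minimization is again strongly NP-hard [8], while Ge, He and He [17] reach an $\epsilon$-KKT point in $\mathcal O(\log(1/\epsilon))$ iterations from suitable initial points. Bounds polynomial in $1/\epsilon$ are known for more general losses, also for conditions of higher order [5, 10].

Hardness of local minimization is known in other settings. Murty and Kabadi [20] show that it is hard to recognize a local minimizer. Anandkumar and Ge [3] show that it is hard to find a fourth-order local minimizer of a smooth function. Ahmadi and Zhang [2] show that it is hard to approximate a local minimizer of a quadratic over a polytope. For KKT points the relevant class is CLS [11], which equals $\mathrm{PPAD}\cap\mathrm{PLS}$ [14]. Finding a KKT point over a box is CLS-complete for polynomials of degree five [4] and even for quadratics [15]. These reductions need freedom in the objective, and most also need many constraints. In (1.1) the objective is fixed and separable, and there is one convex quadratic constraint. We know of no earlier hardness result for its local solutions.

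**Contribution.** We answer both questions in the negative, under standard complexity assumptions.

(i) For every fixed $\theta<1$, it is strongly NP-hard to find $x$ such that $\|x-x^*\|\le\theta\|x^*\|$ for some local minimizer $x^*$ of (1.1). The algorithm may choose the local minimizer, and its output need not be feasible. The result holds under any fixed positive upper bound on $\sigma/\|b\|$ (Theorem 4.3).

(ii) Computing an $\epsilon$-KKT point of a feasible instance of (1.1) is CLS-complete when all numbers are written in binary (Theorem 5.5).

(iii) NP-hardness and CLS-hardness extend to (1.2) over a box, the latter for the stationarity measure of [22]. Here the solution must have objective value at most one above that of a given starting point (Theorem 6.1). Some condition of this kind is necessary, because $0$ is always a local minimizer of (1.2).

The main new tool is an embedding (Lemma 3.2 and Theorem 3.3). We take a thin ellipsoid that almost osculates a level surface of $\Phi$. On its boundary, the third derivative of $\Phi$ supplies an arbitrary cubic form, and the ellipsoid supplies a multiple of $\|v\|^4$. All KKT points lie in the region where this description is accurate.

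The polynomials that we embed draw on earlier ideas. Section 4 uses Bomze's version [7] of the Motzkin–Straus program [19], a cubic lifting as in Nesterov [21], and a nonintegral threshold as in [2]. Section 5 represents arithmetic operations by squared residuals, as in [4, 15].

**Organization.** Section 2 constructs the instances, and Section 3 locates their KKT points. Sections 4 and 5 treat local minimizers and approximate KKT points, respectively. Section 6 transfers the results to (1.3), and Section 7 concludes.

## 2. Description of the instances

We start with the notion of stationarity.

**Definition 2.1.** *Given $\epsilon\ge0$, a point $x$ is an $\epsilon$-KKT point of (1.1), with multiplier $\mu\ge0$, if*

$$c(x)\le\epsilon,\qquad \mu c(x)\ge-\epsilon,\qquad \big\|\big(\partial_i\Phi(x)+\mu\,\partial_ic(x)\big)_{i:\,|x_i|>\epsilon}\big\|\le\epsilon .$$

The construction takes as input a rational polynomial

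$$M(v)=g^Tv+\tfrac12v^THv+T(v)+\alpha\|v\|^4,\qquad v\in\mathbb R^d, \tag{2.1}$$

where $H$ is symmetric, $T$ is a cubic form and $\alpha>0$. Put $\kappa=1-p$, $\beta=(1-p)(2-p)/6$ and

$$r(u):=\frac{(1+u)^p-1-pu}{p}=-\frac\kappa2u^2+\beta u^3+\cdots .$$

Every nonnegative rational $i/j$ can be written in polynomial time as a sum of squares of rationals with denominator $j$. To do so, expand $ij$ in binary and note that each power of two is a square or twice a square.

**Lemma 2.2.** *One can compute in polynomial time rational linear forms $\ell_1,\dots,\ell_m$ and a rational $K\ge1$ such that*

$$\sum_j\ell_j(v)=0,\qquad \frac\kappa2\sum_j\ell_j(v)^2=K\|v\|^2,\qquad \beta\sum_j\ell_j(v)^3=T(v). \tag{2.2}$$

*Proof.* Consider the four expressions $\pm a_1\pm a_2\pm a_3$ with an even number of minus signs. Their sum is $0$, their squares sum to $4(a_1^2+a_2^2+a_3^2)$, and their cubes sum to $24a_1a_2a_3$. For each monomial $T_{ijk}v_iv_jv_k$ of $T$, include these four forms with $(a_1,a_2,a_3)=(T_{ijk}v_i/(24\beta),v_j,v_k)$.

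The first and third identities now hold, and the sum of the squares has the form $\sum_iD_iv_i^2$. Let $N=\lceil\max\{2/\kappa,D_1,\dots,D_d\}\rceil$. Write $(N-D_i)/2$ as a sum of rational squares, and for each square $u^2$ add the forms $uv_i$ and $-uv_i$. Then (2.2) holds with $K=\kappa N/2$. ∎

Let $B\ge2$ be an integer bounding $d,m,K,\alpha,1/\alpha,\|g\|,\|H\|$ and the norms of the $\ell_j$. From now on, $O(X)$ denotes a scalar, vector or tensor of norm at most $B^{c_0}X$. Tensors carry the Euclidean operator norm. The exponent $c_0$ depends only on $p$ and may change from line to line. We call $\eta>0$ *small* if $\eta\le B^{-c_1}$, for a sufficiently large $c_1$ depending only on $p$.

**Lemma 2.3.** *Let $U(y,W)$ be $C^4$ on a convex set of diameter $O(1)$ containing the origin, and let its derivatives of order at most four be $O(X)$. Give the variables $y$ weight one and the variables $W$ weight two. If the Taylor expansion of $U$ at the origin has no term of weight less than four, then*

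$$\nabla_y^i\nabla_W^kU=O\big(X(\|y\|+\|W\|^{1/2})^{4-i-2k}\big),\qquad i+2k\le4 .$$

*Proof.* Apply Taylor's formula to $\nabla_y^i\nabla_W^kU$, with remainder $O(X(\|y\|+\|W\|)^{4-i-k})$. Each polynomial term is $O(X\|y\|^{i'}\|W\|^{k'})$ with $i'+2k'\ge4-i-2k$. Since $y$ and $W$ are $O(1)$, these terms and the remainder obey the stated bound. ∎

The construction has two parameters: an integer $\Gamma\ge0$, and a small $\eta$ such that $1/\eta$ is an integer and $\eta\Gamma\le1/8$. With $p_0$ the denominator of $p$, set

$$a=\begin{cases}1,&\Gamma=0,\\ \eta^{-10p_0},&\Gamma>0,\end{cases}\qquad t=\frac{\eta^9}{a^4},\qquad \chi=K\eta^2-a^{p-1}\Gamma .$$

Then $a$ and $a^p$ are integers, and $0\le\chi\le K\eta^2$.

The dimension is $n=am+1$. The coordinates are $x_0$ and $x_{j,i}$, for $1\le j\le m$ and $1\le i\le a$. Listing coordinate $0$ first, define

$$\bar x=(a,1,\dots,1),\qquad \gamma=\frac{\nabla\Phi(\bar x)}p=(a^{p-1},1,\dots,1),\qquad e=\Big(a\Gamma,\frac\chi m,\dots,\frac\chi m\Big).$$

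Let $L$ be the $n\times d$ matrix whose row $0$ vanishes and whose row $(j,i)$ is $\ell_j$. By (2.2),

$$L^T\gamma=L^Te=0,\qquad L^TL=\frac{2aK}\kappa I,\qquad \gamma^Te=aK\eta^2. \tag{2.3}$$

Hence every $x\in\mathbb R^n$ has a unique representation

$$x=\bar x+\eta Lv+ze+t\xi,\qquad v\in\mathbb R^d,\quad z\in\mathbb R,\quad L^T\xi=0,\quad \gamma^T\xi=0. \tag{2.4}$$

Explicitly, $v=\kappa L^T(x-\bar x)/(2aK\eta)$ and $z=\gamma^T(x-\bar x)/(aK\eta^2)$. We use $(v,\xi,z)$ as coordinates and write $s=(v,\xi)$. Derivatives in $\xi$ are taken within its subspace. The linear part of (2.4) has norm at most $3a/\eta$.

The coordinate $x_0$ serves as an amplifier. For $\Gamma>0$ it contributes very little to $\Phi$, but it makes $\|x\|$ sensitive to $z$.

The feasible set is $\{G\le0\}$, where

$$G(v,\xi,z):=\frac K\eta\big(\|v\|^2-z\big)+g^Tv+\tfrac12v^THv+\tfrac12\|\xi\|^2+\alpha z^2. \tag{2.5}$$

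For small $\eta$ this is a strictly convex quadratic, whose minimizer has last coordinate $z_c:=K/(2\alpha\eta)$. Put $\sigma:=-\min G\ge\alpha z_c^2\ge1$. Completing squares, and writing each positive coefficient as a sum of rational squares, gives rational $A,b$ with

$$\|Ax-b\|^2=\sigma(G+\sigma),\qquad\text{that is,}\qquad c(x)=\sigma G. \tag{2.6}$$

This is our instance of (1.1). It is computed in time polynomial in the encoding length of $M$, in $\log(1/\eta)$ and in $a$.

## 3. Stationary points of the instances

In this section we compare the instance with $M$. None of the implied constants depends on $\eta$ or $\Gamma$. Define the normalized objective $J$ and the error $E$ by

$$J:=\frac{\Phi(x)-\Phi(\bar x)}{pa\eta^3}=\frac K\eta\big(z-\|v\|^2\big)+T(v)+E(v,\xi,z), \tag{3.1}$$

and put $\rho:=1+\|v\|+|z|^{1/2}$.

**Lemma 3.1.** *On the set $\{G\le1\}$, every coordinate of $x$ is at least $1/2$, and*

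$$z\ge\tfrac12\|v\|^2-2\eta,\qquad \rho^2=O(1/\eta),\qquad \xi=O(1/\eta), \tag{3.2}$$

$$\nabla_vE=O(\eta\rho^3),\qquad \partial_zE=O(\eta\rho^2),\qquad \nabla_\xi E=O(\eta). \tag{3.3}$$

*All derivatives of $E$ of order at most four are $O(\eta\rho^4)$ on this set.*

*Proof.* For small $\eta$ we have $K\|v\|^2/(2\eta)+g^Tv+\frac12v^THv\ge-1$. Thus $G\le1$ implies

$$\frac K{2\eta}\|v\|^2+\tfrac12\|\xi\|^2+\alpha z^2\le2+\frac K\eta z,$$

which gives (3.2). It follows that $\Gamma z\ge-1/4$, $x_{j,i}=1+O(\sqrt\eta)$ and $x_0\ge a/2$. The last two statements also hold on the segment from $x$ to $x-t\xi$.

Define

$$\mathcal E(v,z):=\sum_jr\big(\ell_j(v)+z/m\big)+K\|v\|^2-T(v).$$

Substituting (2.4) into (3.1) gives $E=E_0+E_1+E_2$, where

$$E_0=\frac{\mathcal E(\eta v,\chi z)}{\eta^3},\qquad E_1=\frac{a^{p-1}r(\Gamma z)}{\eta^3},\qquad E_2=\frac t{pa\eta^3}\int_0^1\nabla\Phi(x-ut\xi)^T\xi\,du .$$

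The term $E_1$ vanishes if $\Gamma=0$. Otherwise its derivatives of order at most four are $O(a^{p-1}\eta^{-9})=O(\eta)$, because $\Gamma\le1/\eta$ and $z=O(1/\eta)$.

Where all coordinates are at least $1/2$, the derivatives of $\Phi$ of orders one to five are $O(\sqrt n)=O(a)$. The derivatives of $E_2$ of order at most four are therefore

$$O\big(t\eta^{-3}(1+\|\xi\|)(a/\eta)^4\big)=O(\eta).$$

Finally, (2.2) shows that the Taylor expansion of $\mathcal E$ has no terms of the types $1,v,v^2,v^3,z,zv$. Apply Lemma 2.3 to $\mathcal E$ on the set $\{|\ell_j(v)|+|z|/m\le1/2\text{ for all }j\}$. This set contains the argument $(\eta v,\chi z)$, and $\chi=O(\eta^2)$. We obtain

$$\nabla_v^i\partial_z^kE_0=O(\eta\rho^{4-i-2k}),\qquad i+2k\le4.$$

The remaining derivatives with $i+k\le4$ are $O(\eta^{i+2k-3})=O(\eta)$. ∎

The next lemma rules out approximate KKT points away from the place where $M$ is embedded.

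**Lemma 3.2.** *Let $x$ be an $\epsilon$-KKT point with multiplier $\mu$, where $0\le\epsilon\le\eta^6$. Then*

$$0<\mu\le a,\qquad z<z_c,\qquad s=O(1),\qquad \nabla M(v)=O(\eta).$$

*Proof.* Since $\sigma\ge1$, we have $G\le\eta$. By Lemma 3.1 all coordinates of $x$ exceed $\epsilon$. With $\hat\mu=\mu\sigma/(pa\eta^3)$, Definition 2.1 gives

$$\hat\mu G\ge-\eta,\qquad \|\nabla J+\hat\mu\nabla G\|\le\eta \tag{3.4}$$

in the coordinates $(v,\xi,z)$. The $z$-component reads

$$(\hat\mu-1)K/\eta=2\alpha\hat\mu z+O(\eta\rho^2). \tag{3.5}$$

By (3.2), this implies $\hat\mu(1-z/z_c)=1+O(\eta)$. Hence $z<z_c$, and $\hat\mu\ge1/2$ because $z\ge-2\eta$. It follows that $|G|\le2\eta$. The $\xi$-component of (3.4) gives $\xi=O(\eta)$. Multiplying (2.5) by $\eta/K$, we get

$$z\Big(1-\frac z{2z_c}\Big)=\|v\|^2+O\big(\eta(1+\|v\|^2)\big). \tag{3.6}$$

The factor in parentheses on the left exceeds $1/2$, so $\rho=O(1+\|v\|)$.

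Substituting (3.5) into the $v$-component of (3.4) yields

$$\hat\mu\,(4\alpha zv+g+Hv)+\nabla T(v)=O(\eta\rho^3). \tag{3.7}$$

The right side is $O(\rho)$ by (3.2). Dividing by $\hat\mu$, we find $|z|\|v\|=O(1+\|v\|^2)$. Since $z\ge\|v\|^2/2-2\eta$, this forces $v=O(1)$ and hence $\rho=O(1)$.

Now (3.5) and (3.6) give $\hat\mu=1+O(\eta)$ and $z=\|v\|^2+O(\eta)$. In particular $\mu\le a$, and (3.7) becomes $\nabla M(v)=O(\eta)$. ∎

Fix $R_0\ge1$ with $R_0=O(1)$ such that $\|s\|<R_0$ in Lemma 3.2. For $\|s\|\le R_0$, the smaller root of $G(s,\cdot)=0$ is

$$z(s)=z_c\Big(1-\sqrt{1-2\pi(s)/z_c}\Big),\qquad \pi(s):=\|v\|^2+\frac\eta K\Big(g^Tv+\tfrac12v^THv+\tfrac12\|\xi\|^2\Big).$$

Let $F(s):=J(s,z(s))$.

**Theorem 3.3.** *Every local minimizer of the instance satisfies $\|s\|<R_0$ and $z=z(s)$, and $s$ is a local minimizer of $F$. On the ball $\|s\|\le R_0$,*

$$F(s)=M(v)+\tfrac12\|\xi\|^2+R(s),$$

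*where the derivatives of $R$ of order at most four are $O(\eta)$.*

*If $g=0$, then $z(s)\ge\|v\|^2/2$. In that case the Taylor expansion of $R$ at $0$ has no constant or linear term, its quadratic terms involve only $\xi$, and each of its cubic terms involves $\xi$.*

*Proof.* The feasible set is an ellipsoid with nonempty interior, and $\Phi$ is smooth near it. A local minimizer is therefore a $0$-KKT point. Lemma 3.2 gives $\mu>0$, hence $G=0$, and also $z<z_c$ and $\|s\|<R_0$. This proves the first assertion.

Adding (2.5) and (3.1) shows that

$$R(s)=\alpha\big(z(s)^2-\|v\|^4\big)+E(s,z(s)).$$

Since $1/z_c=O(\eta)$, the derivatives of $z(s)-\|v\|^2$ of order at most four are $O(\eta)$. The bound on $R$ follows from Lemma 3.1, with $\rho=O(1)$.

Let $g=0$. Then $z(s)\ge\pi(s)\ge\|v\|^2/2$ and $z(s)=O(\|s\|^2)$. Expand $J$ at the origin using (2.2)–(2.4). Its linear part is $Kz/\eta$. Its quadratic part is $-K\|v\|^2/\eta$ plus a quadratic form in $(\xi,z)$. The mixed terms vanish because $L^Te=L^T\xi=0$, row $0$ of $L$ is zero, and all other coordinates of $\bar x$ equal one. Its cubic terms in $v$ alone sum to $T(v)$.

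Thus $E$ has no constant or linear term, no quadratic term involving $v$, and no cubic term in $v$ alone. Substituting $z=z(s)$ proves the last assertion. ∎

## 4. Complexity of local minimizers

We reduce from the clique problem. Consider a graph with $\nu$ vertices, adjacency matrix $C$ and clique number $\omega$, and let $2\le k\le\nu$ be an integer. For $y\in\mathbb R^\nu$, let $q(y)$ have an entry $y_i^2$ for each vertex $i$ and an entry $2y_iy_j$ for each edge $ij$. With $v=(y,w)$, define

$$\alpha=1-\frac1{2k-1},\qquad M(v)=\tfrac12\|w\|^2-w^Tq(y)+\alpha\|v\|^4, \tag{4.1}$$

and let $P(y):=\alpha\|y\|^4-\frac12\|q(y)\|^2$. The model (4.1) has $g=0$, and we may take $B$ polynomial in $\nu$.

Part (a) of the next lemma is the formula of [7]. Part (b) is a quantitative form of the fact that local solutions of that program are cliques.

**Lemma 4.1.** *Let $\zeta=1/(3\nu^2)$.*

*(a) The maximum of $\|q(y)\|^2$ over unit vectors is $2-1/\omega$. The normalized indicator of a $k$-clique gives the value $2-1/k$.*

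*(b) No unit vector $y$ satisfies both $\|\nabla P(y)\|\le\zeta^3$ and $\nabla^2P(y)\succeq-\zeta^3I$.*

*Proof.* Put $u_i=y_i^2$. Then $u$ lies in the unit simplex and $\|q(y)\|^2=u^T(I+2C)u$. This form is strictly convex along a transfer of mass between two nonadjacent vertices. Its maximizers are therefore supported on cliques, where it equals $2-\sum_iu_i^2$. This proves (a).

Let $D=2\alpha\mathbf 1\mathbf 1^T-I-2C$ and $Y=\operatorname{diag}(y)$. Then

$$\nabla P=2YDu,\qquad \nabla^2P=2\operatorname{diag}(Du)+4YDY .$$

Suppose $y$ satisfies both inequalities in (b), and let $S=\{i:|y_i|\ge\zeta\}$. For $i\in S$ we have $|(Du)_i|\le\zeta^2/2$.

Assume that distinct $i,j\in S$ are nonadjacent. Let $\Delta$ have entries $1/y_i$ and $-1/y_j$ at $i$ and $j$, and zeros elsewhere. Then $\|\Delta\|^2\le2/\zeta^2$ and

$$\Delta^T\nabla^2P\,\Delta\le2-8<-\zeta^3\|\Delta\|^2,$$

a contradiction. Hence $S$ is a clique.

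The mass of $u$ outside $S$ is at most $\nu\zeta^2$. For $i\in S$, the number $(Du)_i$ thus differs from $u_i-2/(2k-1)$ by at most $2\nu\zeta^2$. So $|u_i-2/(2k-1)|\le3\nu\zeta^2$, and summing over $S$ gives

$$\Big|1-\frac{2|S|}{2k-1}\Big|\le4\nu^2\zeta^2<\frac1{2\nu}.$$

The left side is at least $1/(2k-1)$ by parity, which is impossible. ∎

**Lemma 4.2.** *There is $\tau_0=B^{-c_2}$, with $c_2$ depending only on $p$, such that the instance built from (4.1) has the following properties.*

*(a) If $\omega<k$, its only local minimizer is $\bar x$.*

*(b) If $\omega\ge k$, each of its local minimizers has $z\ge\tau_0^2/2$.*

*Proof.* Write $W=(w,\xi)$ and extend $q(y)$ by zeros in the $\xi$-coordinates. By Theorem 3.3,

$$F(y,W)=\tfrac12\|W\|^2-W^Tq(y)+\alpha\big(\|y\|^2+\|w\|^2\big)^2+R(y,W),$$

and $R$ satisfies the hypotheses of Lemma 2.3 with $X=\eta$.

Let $(y,W)$ correspond to a local minimizer of the instance. The equation $W^T\nabla_WF=0$ gives $\|W\|\le\|q(y)\|+O(\eta)(\|y\|^2+\|W\|)$. Hence

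$$\|W\|\le\|q(y)\|+O(\eta)\|y\|^2\le2\|y\|^2. \tag{4.2}$$

The equation $y^T\nabla_yF=0$ now gives $4\alpha\|v\|^2\|y\|^2=2W^Tq(y)+O(\eta)\|y\|^4$, and so

$$2\alpha\|y\|^4\le\|q(y)\|^2+O(\eta)\|y\|^4. \tag{4.3}$$

If $\omega<k$, then $2\alpha-(2-1/\omega)\ge1/(2\nu^2)$. Lemma 4.1(a) and (4.3) force $y=0$, and (4.2) forces $W=0$. Thus $x=\bar x$. A local minimizer exists by compactness, so (a) follows.

Suppose $\omega\ge k$. For $0<\tau\le1/5$, define $F_\tau(y,W)=\tau^{-4}F(\tau y,\tau^2W)$ on the set $\|y\|\le2$, $\|W\|\le3$. By Lemma 2.3,

$$F_\tau(y,W)=\tfrac12\|W-q(y)\|^2+P(y)+O(\eta+\tau^2), \tag{4.4}$$

and the same error bound holds for first and second derivatives.

The normalized indicator $\hat y$ of a $k$-clique has $P(\hat y)=-1/(2k(2k-1))$. Hence $F_\tau(\hat y,q(\hat y))<0=F(0)$ for all sufficiently small $\tau$, and $0$ is not a local minimizer of $F$. By (4.2), every local minimizer of the instance has $\tau:=\|y\|>0$.

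Assume $\tau\le\tau_0$. Then $(y',W')=(y/\tau,W/\tau^2)$ is a local minimizer of $F_\tau$, with $\|y'\|=1$ and $\|W'\|\le2$. The first-order conditions and (4.4) give

$$W'-q(y')=O(\eta+\tau^2),\qquad \nabla P(y')=O(\eta+\tau^2).$$

Let $q'$ denote the Jacobian of $q$. The second-order condition along the directions $(\Delta,q'(y')\Delta)$ gives $\nabla^2P(y')\succeq-O(\eta+\tau^2)I$. For large $c_2$ and small $\eta$, this contradicts Lemma 4.1(b). Therefore $\|y\|>\tau_0$, and Theorem 3.3 gives $z\ge\tau_0^2/2$. ∎

The amplifying coordinate turns this gap into a large relative distance.

**Theorem 4.3.** *Fix a rational $p\in(0,1)$, $\theta\in[0,1)$ and $\varsigma>0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds a vector $x$ such that*

$$\|x-x^*\|\le\theta\|x^*\|\quad\text{for some local minimizer }x^*\text{ of (1.1)}.$$

*This holds even if $A$ has full column rank, the problem is strictly feasible, $0<\sigma\le\varsigma\|b\|$, and all data are integers bounded by a polynomial in $n$.*

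*Proof.* We may assume that $\theta$ is rational. Build the instance from (4.1) with

$$\Gamma=\Big\lceil\frac8{(1-\theta)\tau_0^2}\Big\rceil .$$

This choice is legitimate because $\tau_0$ depends on neither $\Gamma$ nor $\eta$. We can then take $1/\eta$, and hence $a$ and $n$, polynomial in $\nu$. Note that $a\ge m$. Let $x$ and $x^*$ be as in the statement.

If $\omega<k$, then $x^*=\bar x$ and $\|\bar x\|^2=a^2+am\le2a^2$. Hence $\|x\|<3a$.

If $\omega\ge k$, then Lemma 4.2(b) gives

$$x_0^*=a+a\Gamma z+t\xi_0\ge\frac{a\Gamma\tau_0^2}2\ge\frac{4a}{1-\theta}.$$

Hence $\|x\|\ge(1-\theta)\|x^*\|\ge4a$. The norm of $x$ therefore decides whether the graph has a $k$-clique.

It remains to check the restrictions. The function $G$ is strictly convex with a negative minimum, which gives full column rank and strict feasibility. Since $g=0$, we have $\sigma=\alpha z_c^2$ and

$$\|Ax-b\|^2=\sigma\Big[\frac K\eta\|y\|^2+\Big(\frac K\eta+\frac12\Big)\|w\|^2+\frac12\|\xi\|^2+\alpha(z-z_c)^2\Big].$$

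At $x=0$ we have $z\le-m/(K\eta^2)$. It follows that $\sigma/\|b\|\le z_cK\eta^2/m=O(\eta)$, which we can make at most $\varsigma$.

The four coefficients in the last display are ratios of polynomially bounded integers. The affine maps $x\mapsto v,z,\xi$ have polynomially bounded coefficients with a polynomially bounded common denominator. Indeed, the denominators in Lemma 2.2 depend only on $p$ here, and the remaining ones come from a fixed number of parameters. Multiplying $A,b,\sigma$ by a common denominator gives polynomially bounded integers. ∎

*Remark 4.4.* Hardness also holds for underdetermined systems. Repeat each column of $A$ polynomially many times. At a local minimizer at most one copy of each column has a nonzero coefficient, because $\Phi$ is strictly concave along a transfer between two nonzero copies. Merging the copies gives a local minimizer of the original instance with the same norm.

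## 5. Complexity of approximate KKT points

We reduce from quadratic programming over a box. The following result of Fearnley, Goldberg, Hollender and Savani [15] is stated after an affine change of variables and a scaling.

**Lemma 5.1 ([15]).** *Let $f(u)=\frac12u^T\hat Hu+\hat g^Tu$ be rational, with $\|\hat g\|_\infty\le1$ and all absolute row sums of the symmetric matrix $\hat H$ at most one. Given $f$ and $\zeta\in(0,1/2]$ in binary, it is CLS-complete to find $u\in[-1,1]^\nu$ such that, for all $j$,*

$$u_j<1\ \Rightarrow\ \partial_jf(u)\ge-2\zeta,\qquad u_j>-1\ \Rightarrow\ \partial_jf(u)\le2\zeta. \tag{5.1}$$

Squared slack variables would create stationary points that are easy to find. We remove the box by repeated squaring instead. Let $k$ be the least positive integer with $2^{3k+6}\exp(-\zeta2^k)\le\zeta/4$. It is at most a constant multiple of $\log(1/\zeta)$. Put $\delta_1=2^{-7k-9}\zeta$.

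Introduce variables $y_{j,i}$ for $1\le j\le\nu$ and $0\le i\le k$. With $u_j:=y_{j,0}$ and $y_{j,k+1}:=0$, define

$$P(y)=2^{-k-3}f(u)+\sum_{j=1}^\nu\sum_{i=0}^k\big(y_{j,i}^2-y_{j,i+1}\big)^2. \tag{5.2}$$

**Lemma 5.2.** *From any rational $y$ with $\|\nabla P(y)\|\le\delta_1$ one can compute a solution of (5.1) in polynomial time.*

*Proof.* Let $Y=\|y\|_\infty$. If $Y\ge1$, the partial derivative at a largest coordinate gives $4Y^3\le6Y^2+2Y+1$. Hence $Y\le2$.

Fix $j$, drop it from the notation, and set $\rho_i=y_i^2-y_{i+1}$. For $1\le i\le k$ there is $e_i$ with $|e_i|\le\delta_1$ such that

$$\rho_{i-1}=2y_i\rho_i+e_i,\qquad\text{equivalently}\qquad y_i(1+2\rho_i)=y_{i-1}^2-e_i. \tag{5.3}$$

Put $\delta'=4^k\delta_1$. We prove three claims.

*First, $\rho_i\ge-\delta'$ for all $i$.* We have $\rho_k=y_k^2\ge0$. Suppose $\rho_i\ge-b_i$ with $0\le b_i\le1/4$. By (5.3), $y_i\ge-\delta_1/(1+2\rho_i)\ge-2\delta_1$. Thus $2y_i\rho_i\ge-\delta_1$ if $\rho_i\ge0$, and $2y_i\rho_i\ge-4b_i$ otherwise. So $\rho_{i-1}\ge-(4b_i+2\delta_1)$, and downward induction from $b_k=0$ proves the claim. It also gives $|y_i|\le y_{i-1}^2+\delta'$ for $1\le i\le k$.

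*Second, $|y_0|\le1-\zeta$ implies $2^{k+5}|\rho_0|\le\zeta/2$.* Since $4^k\delta'\le1$, induction gives $|y_i|\le(1-\zeta)^{2^i}+4^i\delta'$. By (5.3), $|\rho_{i-1}|\le4|\rho_i|+\delta_1$. Therefore

$$|\rho_0|\le4^k(y_k^2+\delta_1)\le4^k\big(2\exp(-\zeta2^k)+3\cdot16^k\delta_1\big),$$

and the claim follows from the choice of $k$ and $\delta_1$.

*Third, $|y_0|\ge1$ implies $\rho_0>2^{-k-3}$.* Suppose not. We have $y_1\ge1-\rho_0$, $y_{i+1}\ge2y_i-1-\rho_i$, and $\rho_i=(\rho_{i-1}-e_i)/(2y_i)$ whenever $y_i\neq0$. Induction then gives

$$\rho_{i-1}\le2^{-k-3}+(i-1)\delta_1\le2^{-k-2},\qquad y_i\ge1-(2^i-1)2^{-k-2}\ge\tfrac12$$

for $1\le i\le k+1$. This contradicts $y_{k+1}=0$.

The partial derivative of $P$ in $u_j$ gives

$$\big|\partial_jf(u)+2^{k+5}u_j\rho_{j,0}\big|\le\zeta/2 .$$

If $|u_j|=\|u\|_\infty\ge1$, the second term exceeds $4|u_j|$ in modulus by the third claim, while the first is at most $2|u_j|$. Hence $\|u\|_\infty<1$.

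If $u_j\le1-\zeta$, the first two claims show that $2^{k+5}u_j\rho_{j,0}\le\zeta/2$, so $\partial_jf(u)\ge-\zeta$. Symmetrically, $u_j\ge-1+\zeta$ implies $\partial_jf(u)\le\zeta$. Replace each $u_j$ with $|u_j|>1-\zeta$ by its sign. Every partial derivative changes by at most $\zeta$, so (5.1) holds. ∎

Next we bring $P$ into the form (2.1).

**Lemma 5.3.** *One can compute in polynomial time a model $M(y,w)$ of the form (2.1) and a rational $\delta_2>0$ such that $\|\nabla M(y,w)\|\le\delta_2$ implies $\|\nabla P(y)\|\le\delta_1$.*

*Proof.* Renumber the variables as $y_1,\dots,y_D$, where $D=\nu(k+1)$. Then $P=\sum_iy_i^4+P_3(y)$, where $P_3$ has degree at most three and coefficients of modulus at most two. Let $q(y)=(y_iy_j)_{i\ne j}$, indexed by ordered pairs, so that $\sum_iy_i^4=\|y\|^4-\|q(y)\|^2$. For $v=(y,w)$ and $0<\delta_2\le1$, define

$$M(v)=P_3(y)+\delta_2^{-2}\|w\|^2-2\delta_2^{-1}w^Tq(y)+\|v\|^4 .$$

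Let $\|\nabla M(v)\|\le\delta_2$ and $\hat w=w/\delta_2$. Differentiation gives

$$(1+2\delta_2^2\|v\|^2)\,\hat w=q(y)+\tfrac12\delta_2\nabla_wM,\qquad \nabla_yM=\nabla P_3-2q'(y)^T\hat w+4\|v\|^2y. \tag{5.4}$$

The first identity implies $\|\hat w\|\le\|q(y)\|+1$. Taking the inner product of the second with $y$, we obtain

$$\frac4D\|y\|^4\le4\big(\|y\|^4-\|q(y)\|^2\big)\le4\|q(y)\|+\|y\|\big(\|\nabla P_3(y)\|+1\big).$$

Thus $\|y\|$ and $\|\hat w\|$ are bounded by a polynomial in $D$, independently of $\delta_2$. By (5.4), both $\|\hat w-q(y)\|$ and $\|v\|^2-\|y\|^2$ are at most $\mathrm{poly}(D)\,\delta_2^2$. Since $\nabla P=\nabla P_3-2q'(y)^Tq(y)+4\|y\|^2y$, we conclude that $\|\nabla P(y)\|\le\mathrm{poly}(D)\,\delta_2$. Choose $\delta_2$ so that this is at most $\delta_1$. ∎

The matching upper bound uses the reweighted $\ell_1$ iteration on a minimal support. As usual for real-valued problems, membership in CLS means polynomial-time reducibility to a CLS-complete problem.

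**Lemma 5.4.** *Finding a rational $\epsilon$-KKT point of a feasible instance of (1.1), with $\epsilon>0$ written in binary, is in CLS.*

*Proof.* Below, "poly" refers to the input length. For an index set $S$, let $c_S$ be the minimum of $c$ over vectors supported in $S$. By deleting indices and solving least squares problems, find an inclusion-minimal $S$ with $c_S<\epsilon/2$. If $S$ is empty, return $x=0$ and $\mu=0$.

Otherwise work in $\mathbb R^S$. By minimality, the convex set $\{c<\epsilon/2\}$ meets no coordinate hyperplane. After changes of sign it lies in the positive orthant. It contains no line, so the corresponding columns of $A$ are independent. Let $\epsilon_1$ be the midpoint of $\max\{0,c_S\}$ and $\epsilon/2$. The ellipsoid $\{c\le\epsilon_1\}$ has nonempty interior and lies in a box $X=[2^{-\mathrm{poly}},2^{\mathrm{poly}}]^S$.

For $x\in X$, let $\mathcal T(x)$ minimize $x'\mapsto\nabla\Phi(x)^Tx'$ over this ellipsoid. Then

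$$c(\mathcal T(x))=\epsilon_1,\qquad \nabla\Phi(x)+\mu(x)\nabla c(\mathcal T(x))=0,\qquad \mu(x)>0 .$$

The explicit formula for minimizing a linear function over an ellipsoid shows that $\mathcal T$ and $\mu$ can be approximated in polynomial time. It also bounds their Lipschitz constants, and $\mu$ and $1/\mu$, by $2^{\mathrm{poly}}$. If $\|\mathcal T(x)-x\|\le2^{-\mathrm{poly}}$ for a suitable polynomial, rounding $(\mathcal T(x),\mu(x))$ therefore gives an $\epsilon$-KKT point and its multiplier.

Finding such an $x$ is in PPAD. This follows from the theorem that approximate fixed points of polynomially computable, polynomially continuous self-maps of a box are in PPAD [12]. We apply it to a piecewise linear interpolant of rounded values of $\mathcal T$ on a fine grid.

For PLS, use the potential $U(x)=\Phi(x)+\nabla\Phi(x)^T(\mathcal T(x)-x)$. With $x'=\mathcal T(x)$, concavity of $\Phi$ and the equality $c(x')=c(\mathcal T(x'))$ give

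$$U(x)\ge\Phi(x')=U(x')+\mu(x')\|A(\mathcal T(x')-x')\|^2 .$$

Unless $x'$ is an approximate fixed point, moving from $x$ to a rounding of $x'$ on a sufficiently fine grid lowers $U$ by at least $2^{-\mathrm{poly}}$. Using rounded values of $U$, this defines a PLS problem. Finally, $\mathrm{PPAD}\cap\mathrm{PLS}=\mathrm{CLS}$ [14]. ∎

**Theorem 5.5.** *For every fixed rational $p\in(0,1)$, finding an $\epsilon$-KKT point of a feasible instance of (1.1) is CLS-complete when $A,b,\sigma$ and $\epsilon>0$ are written in binary.*

*Proof.* Membership is Lemma 5.4. For hardness, apply the construction of Section 2 to the model of Lemma 5.3, with $\Gamma=0$. Then $a=1$, and $m$ and $\log B$ are polynomial in the input length.

Choose $\eta$ so that the bound on $\nabla M$ in Lemma 3.2 is at most $\delta_2$, and set $\epsilon=\eta^6$. This needs polynomially many bits. From an $\epsilon$-KKT point we compute $v$ by (2.4). Lemmas 3.2, 5.3 and 5.2 then give a solution of (5.1). ∎

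*Remark 5.6.* Polynomials of the form (2.1) are the subproblems of third-order adaptive regularization methods [6, 23]. Lemmas 5.2 and 5.3 show that finding their approximate stationary points is CLS-hard in the binary encoding. The proof of Lemma 4.2, with $R=0$ and no $\xi$, shows that finding a point within $\tau_0/3$ of a local minimizer of (4.1) is NP-hard. Without the quartic term, local minimizers can be found by semidefinite programming [1].

## 6. Extension to the composite case

Consider $\Theta$ from (1.2) on a box $\mathcal F=[-\bar u,\bar u]^n$. This is (1.3) with $f=0$, $V=I$, $h=\lambda(\cdot)_+$ and a scalar convex quadratic $c$. The box satisfies [22, Assumption 3.2].

Suppose that all coordinates of $x$ exceed $\epsilon$ in modulus and that the unit ball around $x$ lies in $\mathcal F$. For $\delta\in(0,1]$, the measure of [22] is then

$$\psi^{\epsilon,\delta}(x)=\lambda(c(x))_+-\min_{\|\Delta\|\le\delta}\Big\{\lambda\big(c(x)+\nabla c(x)^T\Delta\big)_++\nabla\Phi(x)^T\Delta\Big\}.$$

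A point is $(\epsilon,\delta)$-approximately stationary if the measure is at most $\epsilon\delta$ for some $\delta\in(0,1]$. Writing $\lambda(u)_+=\max_{0\le\mu\le\lambda}\mu u$ and using the minimax theorem [13], we get

$$\psi^{\epsilon,\delta}(x)=\min_{0\le\mu\le\lambda}\Big\{\big[\lambda(c(x))_+-\mu c(x)\big]+\delta\,\|\nabla\Phi(x)+\mu\nabla c(x)\|\Big\}. \tag{6.1}$$

Given a starting point $\bar x\in\mathcal F$, put

$$\mathcal L=\{x\in\mathcal F:\Theta(x)\le\Theta(\bar x)+1\}.$$

With exact gradients and $n\epsilon^p\le1$, the descent inequality [22, (3.5)] keeps the iterates of that paper in $\mathcal L$.

**Theorem 6.1.** *Fix a rational $p\in(0,1)$ and $\theta\in[0,1)$. Let $A,b,\sigma,\lambda,\bar u,\bar x$ be given in binary.*

*(a) It is CLS-hard to find an $(\epsilon,\delta)$-approximately stationary point of $\Theta$ in $\mathcal L$, where $\epsilon$ is given in binary and the algorithm may choose $\delta$.*

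*(b) It is NP-hard to find $x$ with $\|x-x^*\|\le\theta\|x^*\|$ for some local minimizer $x^*\in\mathcal L$ of $\Theta$ on $\mathcal F$.*

*Proof.* Take an instance from Section 2, with its point $\bar x$, and let $\epsilon=\eta^6$. Set $\lambda=(\Phi(\bar x)+1)/\epsilon$, which is an integer larger than $a$. Using (3.2), choose $\bar u$ so that $\mathcal F$ contains the unit ball around every point of $\{G\le1\}$.

Since $c(\bar x)=0$, every $x\in\mathcal L$ satisfies $c(x)\le\epsilon$. Hence $G\le1$ there, and (6.1) applies by Lemma 3.1.

Both summands in (6.1) are nonnegative. If $\psi^{\epsilon,\delta}(x)\le\epsilon\delta$, then $x$ is therefore an $\epsilon$-KKT point of (1.1). The instances of Theorem 5.5 prove (a).

Now let $x^*\in\mathcal L$ be a local minimizer of $\Theta$. There is $\mu\in[0,\lambda]$ with

$$\nabla\Phi(x^*)+\mu\nabla c(x^*)=0,\qquad \mu c(x^*)=\lambda(c(x^*))_+ .$$

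Thus $x^*$ is an $\epsilon$-KKT point, and Lemma 3.2 gives $\mu\le a<\lambda$. It follows that $c(x^*)\le0$. Since $\Theta=\Phi$ on the feasible set, $x^*$ is a local minimizer of (1.1). The reduction of Theorem 4.3 proves (b). ∎

## 7. Conclusions

For noiseless $\ell_p$ minimization, local minimizers are easy to compute and only the global problem is hard. This distinction fails once a Euclidean noise tolerance is allowed. For every fixed rational $p\in(0,1)$, no polynomial-time algorithm approximates a local minimizer with a constant relative error below one, unless $\mathrm P=\mathrm{NP}$. Computing approximate KKT points is CLS-complete. Both obstacles occur in the model of Wang and Chen with one convex quadratic under a hinge, when solutions are sought in the sublevel set $\mathcal L$.

These are worst-case results. The NP-hard instances contain an exactly degenerate stationary point, and the CLS-hard instances use numbers of exponential magnitude. The proofs say nothing about random measurement matrices or matrices with a restricted isometry property.
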